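# Guaranteed bounds for the structured ε-stability radius from finitely many rank-1 matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi and Lubich showed, under two nondegeneracy conditions, that the extremal perturbations for the structured $\varepsilon$-stability radius are determined up to sign by a rank-1 matrix. Their local search for this matrix gives upper bounds for the radius, whereas robust transient estimates require lower bounds. We show that the first condition holds for every maximizer over the norm balls, and that the second holds at the radius if the structure is complex-linear. Our main result replaces the rank-1 manifold by a computable finite set, which yields guaranteed two-sided bounds. For fixed relative accuracy and a fixed ratio of structured to unstructured perturbation size, it takes $n^{O(\log n)}$ exact matrix operations for arbitrary sparsity patterns and for restricted range and corange. It takes polynomially many for patterns of bounded degree and for Toeplitz and Hankel matrices. Under the exponential time hypothesis, no algorithm of bit complexity $n^{O((\log n)^{1-\eta})}$, $\eta>0$, gives such bounds for all sparsity patterns.

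**Key words.** pseudospectrum, structured $\varepsilon$-stability radius, rank-1 perturbation, global optimization, approximation scheme

**AMS subject classifications.** 15A18, 65F15, 68Q17, 93D09

## 1. Introduction

> Many systems are structured, and if they are perturbed, the perturbations are structured too.
>
> L. N. Trefethen (2007) [21]

### 1.1. Robust resolvent bound and structured ε-stability radius

For $M\in\mathbb C^{n\times n}$, $n\ge2$, let
$$\beta(M)=\min_{\operatorname{Re}z\ge0}\sigma_{\min}(zI-M)$$
be the unstructured stability radius. Throughout, all eigenvalues of $A$ have negative real part, and $\varepsilon_\star=\beta(A)$. The structure $\mathcal S$ is a real-linear subspace of $\mathbb C^{n\times n}$ with Frobenius unit ball $\mathcal B$. We write $\Pi$ for the orthogonal projection onto $\mathcal S$ with respect to $\operatorname{Re}\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$.

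Guglielmi and Lubich [9] introduced the quantities
$$\varepsilon_\delta=\min_{Z\in\mathcal B}\beta(A+\delta Z),\qquad \delta_\varepsilon=\sup\{\delta\ge0:\ \varepsilon_\delta\ge\varepsilon\}\quad(0<\varepsilon<\varepsilon_\star).$$
Thus $1/\varepsilon_\delta$ is the best common resolvent bound in the right half-plane under structured perturbations of size $\delta$, and $\delta_\varepsilon$ is the *structured $\varepsilon$-stability radius*. For $\Delta\in\mathcal S$ with $\|\Delta\|_F\le\delta_\varepsilon$, the solution of $y'=(A+\Delta)y+f$, $y(0)=0$, satisfies
$$\|y\|_{L^2(0,T)}\le\varepsilon^{-1}\|f\|_{L^2(0,T)};\tag{1.1}$$
see [9, Proposition 2.2]. Since $\beta$ is 1-Lipschitz in the 2-norm, $\delta_\varepsilon\ge\varepsilon_\star-\varepsilon$.

### 1.2. Rank-1 reduction and local methods

The radius is governed by the eigenvalue optimization problem
$$\max\{\operatorname{Re}\lambda:\ \lambda\text{ is an eigenvalue of }A+\Delta+\Theta,\ \ \Delta\in\delta\mathcal B,\ \ \Theta\in\mathbb C^{n\times n},\ \|\Theta\|_F\le\varepsilon\}.\tag{1.2}$$
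In [9] both norms are prescribed. Let $x,y$ be left and right eigenvectors at an extremizer. The central result there (Theorem 3.3 and Corollary 3.4) assumes that

1. the rightmost eigenvalue is simple and depends continuously on the perturbation, and
2. $\Pi(xy^*)\ne0$.

It concludes that $\Theta$ and $\Delta$ are real multiples of $xy^*$ and $\Pi(xy^*)$. The search can therefore be confined to rank-1 matrices, where it is carried out by a gradient flow. As noted in [9, section 7], the flow may stop at a local optimum, so the computed radius is only an upper bound. It cannot be used to guarantee (1.1).

The related methods in [7, 8, 10, 13, 24] are also local; see [18] for a recent survey of the field. NP-hardness results for affinely structured problems are given in [24]. A grid on the rank-1 manifold gives guaranteed bounds, but its size is exponential in $n$. We know of no earlier method with prescribed accuracy and subexponential cost for general sparsity patterns.

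### 1.3. Global rank-1 reduction

This leaves two questions:

- Are the nondegeneracy conditions needed?
- How many rank-1 matrices suffice to find the global optimum to a given accuracy, and can they be computed?

*We show that, for sparsity patterns, restricted range and corange, and Toeplitz matrices, a computable set of at most $n^{O(\log n)}$ rank-1 matrices suffices when $\delta/\varepsilon$ and the relative accuracy are fixed* (Theorem 4.1). No nondegeneracy condition is imposed, and the operation count does not depend on $A$.

The exponents grow polynomially with $\delta/\varepsilon$ and the reciprocal accuracy. The result is therefore a complexity bound and not a practical substitute for the algorithm of [9]. It does not cover the limit $\varepsilon\to0$ or arbitrary subspaces $\mathcal S$.

### 1.4. Outline

Section 2 answers the first question. Section 3 provides an auxiliary covering result, and section 4 proves the main theorem. Section 5 derives two-sided bounds for $\varepsilon_\delta$ and $\delta_\varepsilon$. For structures that are only real-linear, the accuracy statement for $\delta_\varepsilon$ involves a small change of $\varepsilon$. Section 6 gives a quasi-polynomial lower bound for the cost under the exponential time hypothesis.

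## 2. Eigenvalue optimization problem and its extremizers

We use the Schwarz–Pick lemma in the following form. If $f$ is holomorphic near the closed unit disk, with $|f|\le1$ on the disk and $|f(0)|\le a<1$, then
$$|f(s)|\le\frac{a+s}{1+as},\qquad0\le s\le1.\tag{2.1}$$
If also $f(1)=1$, then $f'(1)$ is real, because $\operatorname{Re}f(e^{i\varphi})$ is maximal at $\varphi=0$. Letting $s\to1$ in (2.1) gives
$$f'(1)\ge\frac{1-a}{1+a}.\tag{2.2}$$

The simplicity statement below is closely related to the theorem of Gürbüzbalaban and Overton [11] that rightmost points of unstructured pseudospectra are not critical points of the resolvent norm. We give a direct proof, which also treats the second condition.

**Theorem 2.1 (Extremizers).** *Let $\varepsilon,\delta>0$, and let $(\lambda,\Delta,\Theta)$ attain the maximum in (1.2).*

*(a) $\lambda$ is simple and is the only rightmost eigenvalue of $A+\Delta+\Theta$. With unit left and right eigenvectors $x,y$ such that $x^*y>0$,*
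$$\Theta=\varepsilon xy^*,\qquad\|\Pi(xy^*)\|_F\,\Delta=\delta\,\Pi(xy^*).$$

*(b) If $\mathcal S$ is complex-linear and $a=\varepsilon\|(\lambda I-A)^{-1}\|_2<1$, then*
$$\|\Pi(xy^*)\|_F\ge\frac\varepsilon\delta\cdot\frac{1-a}{1+a}.$$
*For $\varepsilon<\varepsilon_\star$ and $\delta\ge\delta_\varepsilon$ we have $a\le\varepsilon/\varepsilon_\star<1$.*

*Proof.* By maximality,
$$\sigma_{\min}(zI-A-\Delta')\ge\varepsilon\qquad\text{for }\operatorname{Re}z\ge\operatorname{Re}\lambda,\ \Delta'\in\delta\mathcal B.\tag{2.3}$$
Indeed, otherwise a point slightly to the right of $z$ would be admissible in (1.2).

Put $M=\lambda I-A-\Delta$ and let $y$ be a unit right eigenvector. Then
$$\varepsilon\le\|My\|=\|\Theta y\|\le\|\Theta\|_F\le\varepsilon.$$
Hence $\Theta=\varepsilon xy^*$ for a unit vector $x$. The same argument applies to any eigenvector of any rightmost eigenvalue, so all of these vectors are multiples of $y$. Since $y$ minimizes $\|My\|$ on the unit sphere, we have $My=\varepsilon x$ and $M^*x=\varepsilon y$. So $x^*(M-\Theta)=0$, and $x$ is a left eigenvector.

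The function $g(z,\Delta')=\varepsilon y^*(zI-A-\Delta')^{-1}x$ has modulus at most 1 on the set in (2.3). At $(\lambda,\Delta)$ it equals 1, and its differential is
$$dg=\varepsilon^{-1}\bigl(x^*(d\Delta')y-x^*y\,dz\bigr).$$
The rational function $f(\zeta)=g\bigl(\lambda+\frac{1-\zeta}{1+\zeta},\Delta\bigr)$ has $f(1)=1$ and $f(-1)=0$, so $|f(0)|<1$. By (2.2), $x^*y=2\varepsilon f'(1)>0$. Therefore $\lambda$ is algebraically simple.

Next, $\Delta$ maximizes $\operatorname{Re}g(\lambda,\cdot)$ on the convex set $\delta\mathcal B$. It therefore also maximizes the linear function $\Delta'\mapsto\operatorname{Re}\langle\Pi(xy^*),\Delta'\rangle$ there. This completes (a) and gives $\operatorname{Re}x^*\Delta y=\delta\|\Pi(xy^*)\|_F$.

For (b), apply (2.2) to $f(\zeta)=g(\lambda,\zeta\Delta)$, which has $|f(0)|\le a$ and $f'(1)=x^*\Delta y/\varepsilon$. Finally, $\delta\ge\delta_\varepsilon$ implies $\varepsilon_\delta\le\varepsilon$ by continuity. Hence $\operatorname{Re}\lambda\ge0$ and $a\le\varepsilon/\varepsilon_\star$. ∎

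So condition 1 always holds for (1.2). Under condition 2, both norm constraints are active and the sign left open in [9] is positive. Condition 2 can fail for real-linear structures, for example for $\mathcal S=i\mathbb RI$.

## 3. Covering the range of a quadratic map

The tool in this section is assembled from known techniques:

- matrix exponentiated gradient steps [22], used as in [14] to reproduce the values of given tests;
- enumeration of a net of such values, as in [3];
- rounding with random signs [17], after driving a matrix towards rank 1, an idea used in [2].

**Lemma 3.1 (Covering).** *Let $T_1,\dots,T_m$ be linear maps of norm at most 1 from $\mathbb R^N$ to Euclidean spaces, where $m,N\ge2$, and let $0<t\le1$. With $N^{O(t^{-2}\log m)}$ scalar operations and symmetric eigendecompositions one can compute a finite subset $X$ of the unit ball with the following property. For every $x$ in the unit ball there is $\tilde x\in X$ with*
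$$\bigl|\,\|T_i\tilde x\|-\|T_ix\|\,\bigr|\le t,\qquad i=1,\dots,m.$$

For the proof we add a coordinate on which all $T_i$ vanish, so that we may assume $\|x\|=1$. We put $Q_i=T_i^TT_i$.

### 3.1. Decay of a functional

For a real symmetric matrix $H$, let
$$\rho=e^H/\operatorname{tr}e^H,\qquad F_x(H)=\log\operatorname{tr}e^H-x^THx.$$
Then $F_x\ge0$ and $F_x(0)=\log N$. A *test* is a pair $(Q,\theta)$ with $0\preceq Q\preceq I$ and $\theta>0$. With $p=\operatorname{tr}\rho Q$ and $q=x^TQx$, the test is *passed* if $|\sqrt p-\sqrt q|\le\theta$. Its two *moves* are
$$H\mapsto H\pm\frac{\theta}{2\max(\sqrt p,\theta)}\,Q.$$
They do not depend on $x$.

**Lemma 3.2 (Decay).** *If a test fails, one of its moves decreases $F_x$ by at least $\theta^2/4$.*

*Proof.* For $|s|\le1$ we have $e^{sQ}\preceq I+(s+s^2)Q$. The Golden–Thompson inequality $\operatorname{tr}e^{H+sQ}\le\operatorname{tr}(e^He^{sQ})$ gives
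$$F_x(H+sQ)-F_x(H)\le-s(q-p)+s^2p.$$
Let $b=\max(\sqrt p,\theta)$. Failure implies $|q-p|\ge\theta(\sqrt p+\sqrt q)\ge\theta b$. For $s=\operatorname{sign}(q-p)\,\theta/(2b)$, the right-hand side is at most $-\theta^2/2+\theta^2/4$. ∎

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $\rho$, with orthonormal eigenvectors $f_j$. Define
$$w_l=\lambda_1^{-1/2}\cos\tfrac{2\pi l}3\,f_1+\lambda_2^{-1/2}\sin\tfrac{2\pi l}3\,f_2,\qquad R_l=\frac{w_lw_l^T}{\|w_l\|^2},\qquad l=0,1,2.$$

**Lemma 3.3 (Second eigenvalue).** *If the three tests $(R_l,\theta)$ are passed, then $\lambda_2\le9\theta^2$.*

*Proof.* We have $w_l^T\rho w_l=1$ and $\|w_l\|\le\lambda_2^{-1/2}$. So $\bigl||w_l^Tx|-1\bigr|\le\xi:=\theta\lambda_2^{-1/2}$. The three numbers $w_l^Tx$ sum to zero, hence the largest modulus is the sum of the other two. This gives $1+\xi\ge2(1-\xi)$, that is, $\xi\ge1/3$. ∎

### 3.2. Rounding and enumeration

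*Proof of Lemma 3.1.* Let $k$ be the least even integer with $2^k>m$. For independent uniform signs $s_j$, consider the unit vector $\tilde x=\sum_js_j\sqrt{\lambda_j}f_j$. Fix $Q=Q_i$ and put $K_{jl}=\sqrt{\lambda_j\lambda_l}\,f_j^TQf_l$. Then
$$\tilde x^TQ\tilde x-p=2s_1\sum_{l\ge2}K_{1l}s_l+\sum_{j,l\ge2,\ j\ne l}K_{jl}s_js_l.$$
The block $(K_{jl})_{j,l\ge2}$ has 2-norm at most $\lambda_2$, and
$$\sum_{j\ge1,\ l\ge2}K_{jl}^2\le\lambda_2\sum_j\lambda_j\|Qf_j\|^2\le\lambda_2p.$$
We apply Khintchine's inequality $\|a^Ts\|_{L^k}\le\sqrt k\|a\|$ and the Hanson–Wright inequality [19] in its moment form
$$\|s^TBs-\operatorname{tr}B\|_{L^k}\le C_0\bigl(\sqrt k\|B\|_F+k\|B\|_2\bigr).$$
With $\xi=\sqrt{k\lambda_2}$ and an absolute constant $C\ge1$, they give
$$\|\tilde x^TQ\tilde x-p\|_{L^k}\le C(\xi\sqrt p+\xi^2).$$

This moment is unchanged if the signs are only $2k$-wise independent. Such a family with at most $(2N)^{2k}$ members is obtained in the usual way: take a field of characteristic 2 with between $N$ and $2N$ elements, evaluate all polynomials of degree less than $2k$ at $N$ distinct points, and keep one bit of each value.

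By Markov's inequality and $m2^{-k}<1$, some member of this family satisfies $|\tilde x^TQ_i\tilde x-p_i|\le2C(\xi\sqrt{p_i}+\xi^2)$ for all $i$, where $p_i=\operatorname{tr}\rho Q_i$. Treating the cases $\sqrt{p_i}\ge\xi$ and $\sqrt{p_i}<\xi$ separately, we obtain
$$\bigl|\,\|T_i\tilde x\|-\sqrt{p_i}\,\bigr|\le4C\sqrt{k\lambda_2},\qquad i=1,\dots,m.\tag{3.1}$$

Now set $\theta=t/(24C\sqrt k)$. Starting from $H=0$, form all sequences that consist of at most $a_1=16t^{-2}\log N$ moves of the tests $(Q_i,t/2)$ and at most $a_2=4\theta^{-2}\log N$ moves of the tests $(R_l,\theta)$. Here $R_l$ is recomputed from the current $H$. The number of sequences is at most
$$8^{a_1+a_2}(2m+1)^{a_1}=N^{O(t^{-2}\log m)}.$$
Let $X$ consist of the vectors $\tilde x$ for all resulting $H$ and all members of the sign family.

Given $x$, apply a move from Lemma 3.2 as long as one of the $m+3$ tests fails. Since $F_x\ge0$ and $F_x(0)=\log N$, this process stops at one of the enumerated matrices $H$. There $|\sqrt{p_i}-\|T_ix\||\le t/2$ for all $i$. By Lemma 3.3, the right-hand side of (3.1) is at most $t/2$. ∎

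By scaling, the lemma holds with error $O(t)$ on any ball of fixed radius. It also reproduces real quadratic forms of norm $O(1)$ up to $O(t)$, since each is the difference of two positive semidefinite forms of norm $O(1)$.

## 4. Reduction to finitely many rank-1 matrices

### 4.1. Structures and main result

We consider four classes of structures.

- **(S1) Row-wise structures.** The $i$th row ranges over a given real-linear subspace of $\mathbb C^{1\times n}$, independently of the other rows. This includes all real and complex sparsity patterns.
- **(S2) Patterns with symmetry.** $\mathcal S$ consists of all real, or all complex, matrices with a given symmetric pattern that satisfy a given one of the relations $\Delta=\pm\Delta^T$, $\Delta=\pm\Delta^*$.
- **(S3) Bounded degree.** $\mathcal S$ is any real-linear space of matrices supported on a pattern with at most $d\ge1$ positions in each row and column.
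- **(S4) Toeplitz and Hankel structures.** $\mathcal S$ is any real-linear space of Toeplitz matrices, or of Hankel matrices.

In (S1) and (S2) we also admit $U\mathcal S$ for a given unitary matrix $U$. Then (S2) includes Hamiltonian patterns. Class (S1) includes the spaces $\{BXC\}$ with restricted range and corange, where $X$ is complex or $B,X,C$ are all real: let the first columns of $U$ span the range of $B$.

An *operation* is a scalar operation or a standard computation with matrices of order $n^{O(1)}$, namely an eigenvalue or singular value problem, a least squares problem on a ball, or an unstructured stability radius [4]. Operations are taken to be exact.

**Theorem 4.1 (Finite rank-1 reduction).** *Let $\mathcal S$ belong to one of the classes (S1)–(S4). Let $\delta,\varepsilon>0$, $0<\tau\le1$, and*
$$\kappa=\frac{\delta+\varepsilon}{\tau\varepsilon}.$$
*A deterministic algorithm computes a finite set $\mathcal R$ of matrices $E=uv^*$ with $\|\Pi E\|_F\le\delta$, and the number $b=\min_{E\in\mathcal R}\beta(A+\Pi E)$, such that*
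$$\varepsilon_\delta\le b,\qquad\text{and}\qquad b\le\varepsilon_\delta+\tau\varepsilon\quad\text{if }\ \varepsilon_\delta\le\varepsilon.\tag{4.1}$$
*The size of $\mathcal R$ and the number of operations have the following bounds, with absolute implied constants:*

| (S1) | (S2) | (S3) | (S4) |
|---|---|---|---|
| $n^{O(\kappa^2\log(n\kappa))}$ | $n^{O(\kappa^6\log n)}$ | $n^{O(d^2\kappa^2)}$ | $n^{O(\kappa^4)}$ |

If $b>(1+\tau)\varepsilon$, then $\varepsilon_\delta>\varepsilon$, so (1.1) is guaranteed for all $\Delta\in\delta\mathcal B$. Otherwise the algorithm exhibits $\Delta=\Pi E\in\delta\mathcal B$ with $\beta(A+\Delta)\le(1+\tau)\varepsilon$.

The first inequality in (4.1) holds by definition. The rest of this section proves the second, assuming $\varepsilon_\delta\le\varepsilon$. We put $D=\delta+\varepsilon$ and $t=c_1/\kappa$ with a small absolute constant $c_1>0$. All constants in $O(\cdot)$ are absolute and independent of $c_1$. Hence an error $O(tD)$ is at most $\tau\varepsilon$ for suitable $c_1$.

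### 4.2. Preparation

As in variable projection methods [8, 23], we eliminate the perturbation for a fixed vector $v\ne0$. Let
$$\psi(z,v)=\min_{Z\in\mathcal B}\|(A-zI+\delta Z)v\|.$$
The real-linear map $L_v:\mathcal S\to\mathbb C^n$, $Z\mapsto Zv$, has the adjoint $L_v^*u=\Pi(uv^*)$. Projecting a minimizer onto $(\ker L_v)^\perp$ gives a minimizer of the form $\delta Z=\Pi(uv^*)$. For $\operatorname{Re}z\ge0$ it satisfies
$$\beta(A+\Pi(uv^*))\le\psi(z,v)/\|v\|.$$
It therefore suffices to compute a list of pairs $(z,v)$, with $\operatorname{Re}z\ge0$ and $v\neq0$, of which one satisfies
$$\psi(z,v)/\|v\|\le\varepsilon_\delta+\tau\varepsilon.\tag{4.2}$$
The set $\mathcal R$ then consists of the corresponding matrices $uv^*$ and the zero matrix.

**Lemma 4.2 (Frequencies).** *With $n^{O(1)}/t$ operations one can compute $O(n^4/t)$ real numbers such that, for one of them, $\omega$, and some unit vector $v_\star$,*
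$$\psi(i\omega,v_\star)\le\varepsilon_\delta+O(tD).$$

*Proof.* There are $\omega_1\in\mathbb R$, $Z_1\in\mathcal B$ and a unit vector $v_1$ with $\|(A-i\omega_1I+\delta Z_1)v_1\|=\varepsilon_\delta$. For $\varepsilon_\delta>0$ this follows from the maximum principle for the resolvent. For $\varepsilon_\delta=0$, scale a destabilizing perturbation until an eigenvalue lies on the imaginary axis.

Write $M_\omega=A-i\omega I$ and $G=\binom{I}{M_\omega/D}$. Then $P(\omega)=G(G^*G)^{-1}G^*$ is the orthogonal projection onto the graph of $M_\omega/D$. The real and imaginary parts of its entries are $8n^2$ rational functions of $\omega$, of degree at most $2n$ and with values in $[-1,1]$. We list $0$ and all real points at which a nonconstant one of these functions equals an integer multiple of $t/(4n)$. These $O(n^4/t)$ points are found from companion eigenvalue problems.

Let $\omega$ be the listed point nearest to $\omega_1$. Each function varies by at most $t/(4n)$ between the two points, so $\|P(\omega)-P(\omega_1)\|_2\le t$. Since $\|M_{\omega_1}v_1\|\le D$, projecting $(v_1,M_{\omega_1}v_1/D)$ onto the graph at $\omega$ gives $v$ with
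$$\|v-v_1\|\le2t,\qquad\|M_\omega v-M_{\omega_1}v_1\|\le2tD.$$
Take $v_\star=v/\|v\|$. ∎

The constructions in the next two subsections are carried out for every listed frequency. In the analysis we fix the frequency of Lemma 4.2, write $M=M_\omega$, and choose $Z_\star\in\mathcal B$ with
$$\|Mv_\star+\delta Z_\star v_\star\|\le\varepsilon_\delta+O(tD).\tag{4.3}$$
No other property of $M$ is used. A unitary factor $U$ in the structure is thus removed by replacing $M$ with $U^*M$.

### 4.3. Row-wise structures

The compact convex set $\mathcal Bv=\{Zv:Z\in\mathcal B\}$ has the support function $h_v(u)=\|\Pi(uv^*)\|_F$. Write $u_j=|u_j|\zeta_j$ with $|\zeta_j|=1$. Since $\Pi$ acts on each row separately,
$$h_v(u)^2=\sum_j|u_j|^2\,h_v(\zeta_je_j)^2.\tag{4.4}$$
Consider the $O(n/t)$ seminorms $v\mapsto h_v(\zeta e_j)$, where $1\le j\le n$ and $\zeta$ is a $\lceil\pi/t\rceil$th root of unity. Each has the form $\|Tv\|$ with a real-linear contraction $T$. Let $\operatorname{dist}(v,v')$ be the largest absolute difference of these seminorms at $v$ and $v'$.

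Every number of modulus 1 is within $t$ of one of the roots. The Hausdorff distance $d_H$ of compact convex sets is the largest difference of their support functions on the unit sphere. Hence (4.4) and the triangle inequality give
$$d_H(\mathcal Bv,\mathcal Bv')\le\operatorname{dist}(v,v')+t(\|v\|+\|v'\|).\tag{4.5}$$

*First covering.* Apply Lemma 3.1 to these seminorms on $\mathbb C^n\cong\mathbb R^{2n}$. The resulting set contains $v_0$ with $\|v_0\|\le1$ and $\operatorname{dist}(v_0,v_\star)\le t$. By (4.3) and (4.5), some $Z_0\in\mathcal B$ satisfies
$$\|Mv_\star+\delta Z_0v_0\|\le\varepsilon_\delta+O(tD).$$

*Second covering.* For each $v_0$ from the first set, form the real-linear space
$$\mathcal L=\{(v,Z,r)\in\mathbb C^n\times\mathcal S\times\mathbb C^n:\ Mv+\delta Zv_0=Dr\}.$$
Apply Lemma 3.1 on its ball of radius 3, with the above seminorms of $v$ and with $\|v\|$, $\|Z\|_F$, $\|r\|$. Output $(i\omega,v)$ for every resulting point with $v\ne0$.

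For the particular $v_0$ above, this ball contains a point $(v_\star,Z_0,r_\star)$ with $D\|r_\star\|\le\varepsilon_\delta+O(tD)$. So one of the computed points of $\mathcal L$ satisfies
$$\|v\|=1+O(t),\qquad\|Z\|_F\le1+O(t),\qquad D\|r\|\le\varepsilon_\delta+O(tD),\qquad\operatorname{dist}(v,v_0)=O(t).$$
Then $Zv_0$ is within $O(t)$ of $\mathcal Bv_0$, and by (4.5) within $O(t)$ of $\mathcal Bv$. The equation defining $\mathcal L$ gives $\psi(i\omega,v)\le\varepsilon_\delta+O(tD)$. Since $\varepsilon_\delta\le D$, (4.2) follows.

Both coverings have $N=O(n^2)$ and $m=O(n\kappa)$. This proves Theorem 4.1 for (S1).

### 4.4. Patterns with symmetry

Here the rows are coupled and (4.4) fails. We work with both factors of the rank-1 matrix, $x=(u,v)\in\mathbb C^{2n}$.

Let $P$ be the 0–1 matrix of the pattern, and let $\circ$ denote the entrywise product. Let $\mathcal G$ be the group generated by the map $Z\mapsto\pm Z^T$ or $Z\mapsto\pm Z^*$ that defines the symmetry and, in the real case, by conjugation. It has order at most 4, and
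$$\Pi Z=P\circ\frac1{|\mathcal G|}\sum_{g\in\mathcal G}g(Z).$$
Each $g(uv^*)$ equals $a_gb_g^T$, where $a_g=a_g(x)$ and $b_g=b_g(x)$ are among $\pm u,\pm\bar u,\pm v,\pm\bar v$. Hence
$$\Pi(uv^*)v=K(x)x,\qquad K(x_0)x:=\frac1{|\mathcal G|}\sum_gq_g(x_0)\circ a_g(x),\qquad q_g(x):=P(b_g\circ v).$$
The real and imaginary parts of the components of the $q_g$ are at most $8n$ real quadratic forms of norm at most 1. The operator $K(x_0)$ is real-linear, with
$$\|K(x_0)\|\le\|x_0\|^2,\qquad\|K(x_0)-K(x_1)\|\le\max_g\|q_g(x_0)-q_g(x_1)\|_\infty.$$

To obtain a bounded left factor we regularize as in [8]. With $L=L_{v_\star}$, put $u_\star=t(LL^*+t^2)^{-1}LZ_\star$ and $x_\star=(u_\star,v_\star)$. The singular value decomposition of $L$ shows that
$$\|u_\star\|\le\tfrac12,\qquad\|\Pi(u_\star v_\star^*)\|_F\le t,\qquad Z_\star v_\star-t^{-1}K(x_\star)x_\star=tu_\star.\tag{4.6}$$

We now use Lemma 3.1 twice, with accuracy $t^3$ and on balls of radius 3. The first covering is for the forms $q_g$. It contains $x_0$ with $\|K(x_0)-K(x_\star)\|=O(t^3)$. The second is made for each $x_0$ from the first, in the space
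$$\mathcal L=\{(x,r):\ Mv+\delta t^{-1}K(x_0)x=Dr\},$$
for the forms $q_g$, the form $\operatorname{Re}u^*K(x_0)x$, and the norms $\|v\|$ and $\|r\|$. Again we output all pairs $(i\omega,v)$ with $v\ne0$.

For the particular $x_0$ above, (4.3) and (4.6) show that the ball in $\mathcal L$ contains $(x_\star,r_\star)$ with $D\|r_\star\|\le\varepsilon_\delta+O(tD)$. The corresponding computed point $(x,r)$ has $\|v\|=1+O(t)$ and $\|K(x)-K(x_0)\|=O(t^3)$. Moreover,
$$\|\Pi(uv^*)\|_F^2=\operatorname{Re}u^*K(x)x=\operatorname{Re}u_\star^*K(x_\star)x_\star+O(t^3)\le t^2+O(t^3).$$
So $Z=t^{-1}\Pi(uv^*)$ satisfies $\|Z\|_F\le1+O(t)$ and $\|Mv+\delta Zv\|\le\varepsilon_\delta+O(tD)$. Scaling $Z$ into $\mathcal B$ gives (4.2). As $m,N=O(n)$, this proves Theorem 4.1 for (S2).

### 4.5. Patterns of bounded degree, Toeplitz and Hankel matrices

In these cases we construct a finite set $\mathcal N\subset\mathcal B$ that comes within $1/\kappa$ of every point of $\mathcal B$ in the 2-norm. For each $Z\in\mathcal N$ we output a pair $(z,v)$ that attains $\beta(A+\delta Z)$. Since $\beta$ is 1-Lipschitz and $\delta/\kappa\le\tau\varepsilon$, this gives (4.2). The construction is the classical perceptron argument.

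**Lemma 4.3 (Greedy net).** *Let $\mathcal F$ be a finite set of matrices of Frobenius norm at most 1, and let $0<\mu\le1$. Let $\mathcal N$ consist of the matrices reached from $0$ by at most $\mu^{-2}$ steps $Z\mapsto\operatorname{proj}_{\mathcal B}(Z+\mu F)$ with $F\in\mathcal F$. Then for every $Y\in\mathcal B$ there is $Z\in\mathcal N$ such that $T=Y-Z$ satisfies*
$$\|T\|_F\le1,\qquad\operatorname{Re}\langle F,T\rangle\le\mu\quad\text{for all }F\in\mathcal F.$$

*Proof.* The nearest-point projection onto $\mathcal B$ is nonexpansive. If $\operatorname{Re}\langle F,Y-Z\rangle>\mu$, the step with $F$ therefore decreases $\|Y-Z\|_F^2$ by more than $\mu^2$. The initial value is at most 1. ∎

The number of sequences of steps is at most $(|\mathcal F|+1)^{\mu^{-2}}$.

For (S3), let $\mathcal F$ consist of the matrices $\pm e_je_k^T$ and $\pm ie_je_k^T$. All entries of $T$ have modulus at most $\sqrt2\mu$, so
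$$\|T\|_2\le(\|T\|_1\|T\|_\infty)^{1/2}\le\sqrt2\,d\mu.$$
The choice $\mu=1/(\sqrt2d\kappa)$ gives the stated bound.

For (S4) it suffices to treat Toeplitz matrices, since reversing the columns preserves both norms. Reversing the columns of the upper triangular part of a Toeplitz matrix $T$ gives a Hankel matrix $H=(a_{j+k-1})$ with $a_\nu=0$ for $\nu>n$ and $\sum_\nu\nu|a_\nu|^2\le\|T\|_F^2$. Let $H_l$ be the part of $H$ with $2^l\le\nu<2^{l+1}$, and let
$$\phi_l(\xi)=\sum_{2^l\le\nu<2^{l+1}}a_\nu e^{i\nu\xi}.$$
By the Cauchy–Schwarz inequality, $|\phi_l(\xi)|\le\|T\|_F$. Let $\mathcal F$ consist of the Toeplitz matrices that represent the functionals $\pm\operatorname{Re}\phi_l(\xi)$ and $\pm\operatorname{Im}\phi_l(\xi)$ at $8n$ equidistant points of $[0,2\pi)$, together with their analogues for the strictly lower triangular part. Then $|\mathcal F|=O(n\log n)$.

For $T$ as in Lemma 4.3, Bernstein's inequality $\|\phi_l'\|_\infty\le n\|\phi_l\|_\infty$ gives
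$$\|H_l\|_2\le\|\phi_l\|_\infty\le\frac{\sqrt2\mu}{1-\pi/8}\le4\mu.$$
Every row and column of $H_l$ has squared norm at most $2^{-l}$, and $H_k$ is supported in the first $2^{k+1}$ rows and columns. Hence
$$\max\bigl(\|H_l^*H_k\|_2,\ \|H_lH_k^*\|_2\bigr)\le4\mu\,2^{(1-|l-k|)/2}.$$
The Cotlar–Stein lemma [20, Chapter VII] states that if these two norms are at most $\gamma(l-k)^2$, then $\|\sum_lH_l\|_2\le\sum_j\gamma(j)$. Thus
$$\|H\|_2\le2\sqrt\mu\sum_{j\in\mathbb Z}2^{(1-|j|)/4}\le28\sqrt\mu.$$
The lower triangular part has the same bound, so $\|T\|_2\le56\sqrt\mu$. The choice $\mu=(56\kappa)^{-2}$ completes the proof of Theorem 4.1. ∎

## 5. Outer iteration

With Theorem 4.1 as the inner iteration, we obtain guaranteed answers to the two questions posed in [9, section 1.3].

**Theorem 5.1 (Two-sided bounds).** *Let $\mathcal S$ belong to one of the classes (S1)–(S4), and let $0<\tau<1/2$.*

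*(a) If $\delta>0$ and $\varepsilon_\delta>0$, then at most $1+\log_2(\varepsilon_\star/\varepsilon_\delta)$ applications of Theorem 4.1, each with $\kappa\le(1+\delta/\varepsilon_\delta)/\tau$, give $b$ with*
$$(1-2\tau)\,b\le\varepsilon_\delta\le b.$$

*(b) Let $\varepsilon>0$, $\varepsilon'=(1+2\tau)\varepsilon<\varepsilon_\star$ and $\delta_\varepsilon<\infty$. Then $O\bigl(\log\frac{2\delta_\varepsilon}{\tau(\varepsilon_\star-\varepsilon)}\bigr)$ applications, each with $\kappa\le(1+2\delta_\varepsilon/\varepsilon)/\tau$, give $\underline\delta$ with*
$$(1-\tau)\,\delta_{\varepsilon'}\le\underline\delta\le\delta_\varepsilon.$$
*If $\mathcal S$ is complex-linear, then*
$$\Bigl(1-\frac{5\tau}{1-\varepsilon/\varepsilon_\star}\Bigr)\delta_\varepsilon\le\underline\delta\le\delta_\varepsilon.$$

*Proof.* (a) Start with $\varepsilon=\varepsilon_\star$, and halve $\varepsilon$ as long as the computed value satisfies $b\le\varepsilon/2$. This preserves $\varepsilon\ge\varepsilon_\delta$. At the end $\varepsilon<2b$, so (4.1) gives $\varepsilon_\delta\ge b-\tau\varepsilon\ge(1-2\tau)b$.

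(b) Accept a trial value $\delta$ if $b>(1+\tau)\varepsilon$, and reject it otherwise. By (4.1), accepted values are at most $\delta_\varepsilon$ and rejected values are at least $\delta_{\varepsilon'}$. Start from the lower bound $\varepsilon_\star-\varepsilon$ and double it until a value is rejected. All trial values are at most $2\delta_\varepsilon$. Then bisect until the lower endpoint $\underline\delta$ is at least $1-\tau$ times the upper endpoint. This gives the first statement.

Now let $\mathcal S$ be complex-linear and put $a=\varepsilon/\varepsilon_\star$. For unit vectors $x,y$, for $\operatorname{Re}z\ge0$ and for $Z\in\mathcal B$, apply (2.1) to
$$f(\zeta)=\varepsilon y^*(zI-A-\zeta\delta_\varepsilon Z)^{-1}x.$$
For $\delta=s\delta_\varepsilon$ with $0\le s\le1$, this yields
$$\varepsilon_\delta\ge\varepsilon\,\frac{1+as}{a+s}\ge\varepsilon\Bigl(1+\frac{(1-a)(1-s)}2\Bigr).$$
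Hence $\delta_{\varepsilon'}\ge\bigl(1-4\tau/(1-a)\bigr)\delta_\varepsilon$, and the last statement follows. ∎

## 6. Lower bound for the computational cost

We use the exponential time hypothesis (ETH) in the equivalent form given in [12]: satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided deterministically in time $2^{o(\ell)}$.

**Theorem 6.1 (Quasi-polynomial lower bound).** *Assume ETH. There are constants $c,L>0$ such that, for every $0<\eta\le1$, neither of the following tasks can be solved deterministically in time $n^{O((\log n)^{1-\eta})}$ times a polynomial in the input length. The input is a rational symmetric matrix $A$ with spectrum in $[-2-L,-2]$ and a symmetric sparsity pattern for which $1\le\delta_\varepsilon\le1+L$ at $\varepsilon=1$.*

1. *For $\varepsilon=1$, distinguish $\delta_\varepsilon\le1+c$ from $\delta_\varepsilon\ge1+2c$.*
2. *For $\delta=1+2c$, distinguish $\varepsilon_\delta\le1-c$ from $\varepsilon_\delta\ge1$.*

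*This holds for real, complex, real symmetric and Hermitian perturbations with the pattern.*

Theorem 4.1 solves the second task with a constant $\kappa$, hence with $n^{O(\log n)}$ operations. Note that it counts exact operations, whereas Theorem 6.1 counts bit operations. We do not carry out a rounding error analysis.

The proof uses the birthday repetition idea of Aaronson, Impagliazzo and Moshkovitz [1]. The closest earlier result is the ETH lower bound of Natarajan and Zhang [16] for optimization over product states under Bell measurements, which builds on work of Chen and Drucker [5]. The subspace below is modeled on unambiguous discrimination of quantum states. It plays the role of the uniformity test in those papers.

### 6.1. Construction

We use the quasi-linear PCP theorem with degree reduction [6]. There are integers $q,d$, a rational $0<\gamma\le1$, and a polynomial-time reduction with the following properties. A formula with $\ell$ clauses is mapped to a simple graph with $N\le\ell(\log\ell)^{O(1)}$ vertices and degree at most $d$. Each edge carries a constraint on the labels in $\{1,\dots,q\}$ of its endpoints. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise every labeling violates at least $\gamma N$ of them. We may assume that $N$ is large.

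Choose $\alpha$, the reciprocal of a positive integer, such that $\theta=\alpha^2/(\alpha^2+q)$ satisfies
$$\frac\gamma{2d^2}\le N\theta^2\le\frac\gamma{d^2}.\tag{6.1}$$
Then $\alpha^2=O(N^{-1/2})$. With $w=(\alpha,-1,\dots,-1)^T\in\mathbb R^{q+1}$, define the orthogonal projection
$$\mathbf P=\bigl(I-ww^T/\|w\|^2\bigr)^{\otimes N}.$$
Its indices $\sigma\in\{0,\dots,q\}^N$ are read as partial labelings, where $0$ means unlabeled.

We say that $\sigma$ and $\sigma'$ *conflict* if there are adjacent vertices $i,j$ for which $\sigma_i$ and $\sigma'_j$ are nonzero and violate the constraint on that edge. This relation is symmetric. For a complex unit vector $v$, put
$$\chi(v)=\sum_{\sigma,\sigma'\text{ conflict}}|v_\sigma|^2|v_{\sigma'}|^2.$$

**Lemma 6.2 (Conflicts).** *If the formula is unsatisfiable, then $\chi(v)\ge c_0:=\gamma^2/(2d^2)$ for every unit vector $v$ in the range of $\mathbf P$.*

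*Proof.* Draw $\sigma$ with probability $|v_\sigma|^2$. Fix all its coordinates except the $i$th, and let $v_0,\dots,v_q$ be the corresponding entries of $v$. Since $v=\mathbf Pv$, we have $\alpha v_0=v_1+\dots+v_q$, and so $\alpha^2|v_0|^2\le q\sum_{a\ge1}|v_a|^2$. Given the other coordinates, vertex $i$ is therefore labeled with probability at least $\theta$. In particular,
$$\pi_i:=\Pr(\sigma_i\ne0\mid\sigma_1,\dots,\sigma_{i-1})\ge\theta.$$
Using independent randomness, *mark* each labeled vertex $i$ with probability $\theta/\pi_i$. Given all earlier labels and marks, vertex $i$ is marked with probability exactly $\theta$. Hence the marks are independent. Let $\mu_i$ be the distribution of $\sigma_i$ given that $i$ is marked.

Take an independent copy $\sigma'$ with its own marks. Let $Y$ count the oriented edges $(i,j)$ with $i$ marked in $\sigma$ and $j$ marked in $\sigma'$. Let $X\le Y$ count those on which $(\sigma_i,\sigma'_j)$ violates the constraint.

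Every labeling drawn from $\bigotimes_i\mu_i$ violates at least $\gamma N$ edges, so $\mathbb EX\ge2\gamma N\theta^2$. Two distinct oriented edges both contribute to $Y$ with probability $\theta^3$ if they have the same head or the same tail, and with probability $\theta^4$ otherwise. Thus
$$\mathbb E\,Y(Y-1)\le d^2N^2\theta^4+2d^2N\theta^3.$$
From $\mathbf 1_{X\ge1}\ge X-\frac12Y(Y-1)$ and (6.1) we obtain, for large $N$,
$$\chi(v)\ge\Pr(X\ge1)\ge N\theta^2\bigl(2\gamma-\tfrac12d^2N\theta^2-d^2\theta\bigr)\ge\gamma N\theta^2\ge c_0.\qquad∎$$

Now set
$$c=c_0/8,\qquad L=36/c_0,\qquad k=\lceil LN\alpha^2/c\rceil=O(\sqrt N).$$
Let $\Omega$ be the set of partial labelings with at most $k$ labeled vertices, and let $n=|\Omega|$. With the principal submatrix $\mathbf P_\Omega$, define
$$A=-2I-L(I-\mathbf P_\Omega).$$
The sparsity pattern consists of the pairs in $\Omega\times\Omega$ that do not conflict. We have $N\le n\le(qN+1)^k$, so $\log n=O(\sqrt N\log N)$. Each entry of $\mathbf P$ is a product of $N$ explicit rational numbers. The instance is therefore constructed in time polynomial in $n$ and $\ell$.

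### 6.2. Proof of Theorem 6.1

Let $\varepsilon=1$. The spectrum of $A$ lies in $[-2-L,-2]$, so $\delta_\varepsilon\ge1$.

If a real unit vector $v$ has no conflicting pair in its support, then $vv^T\in\mathcal B$. The Rayleigh quotient of the symmetric matrix $A+\delta vv^T$ at $v$ gives
$$\varepsilon_\delta\le\max(0,\,-v^TAv-\delta).\tag{6.2}$$
For the coordinate vector of the empty labeling, this shows $\delta_\varepsilon\le1+L$.

*Satisfiable formulas.* Let $(a_i)$ be a satisfying labeling and put
$$\phi=\bigotimes_i\frac{e_0+\alpha e_{a_i}}{\sqrt{1+\alpha^2}}.$$
Then $\mathbf P\phi=\phi$, and the support of $\phi$ contains no conflicting pair. Under the distribution $\phi_\sigma^2$, the expected number of labeled vertices is at most $N\alpha^2$. By Markov's inequality, the mass outside $\Omega$ is at most $c/L$.

Let $v$ be the normalized restriction of $\phi$ to $\Omega$, extended by zero. Then
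$$v^T\mathbf Pv\ge(v^T\phi)^2\ge1-c/L,$$
so $-v^TAv\le2+c$. By (6.2), $\delta_\varepsilon\le1+c$, and $\varepsilon_\delta\le1-c$ for $\delta=1+2c$.

*Unsatisfiable formulas.* For unit vectors $v$ we have $\|(zI-A-\Delta)v\|\ge\operatorname{Re}v^*(zI-A-\Delta)v$. Hence
$$\varepsilon_\delta\ge\min_{\|v\|=1}\bigl(-v^*Av-\delta\|\Pi(vv^*)\|_F\bigr).\tag{6.3}$$
Extend a unit vector $v\in\mathbb C^\Omega$ by zero, and put $s=\|v-\mathbf Pv\|$. Then $-v^*Av=2+Ls^2$.

If $s<1$, the vector $v'=\mathbf Pv/\|\mathbf Pv\|$ satisfies $\|v-v'\|\le\sqrt2s$. The distributions $|v_\sigma|^2$ and $|v'_\sigma|^2$ then differ by at most $2\sqrt2s$ in the 1-norm. Lemma 6.2 gives $\chi(v)\ge c_0-6s$, and this also holds trivially for $s=1$. Therefore
$$\|\Pi(vv^*)\|_F\le\sqrt{1-\chi(v)}\le1-c_0/2+3s.$$
For $\delta=1+2c=1+c_0/4\le2$, the expression minimized in (6.3) is at least
$$2+Ls^2-(1-c_0/4)-6s\ \ge\ 1+c_0/4-9/L=1.$$
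So $\varepsilon_\delta\ge1$ and $\delta_\varepsilon\ge1+2c$.

An algorithm for either task with the stated running time would thus decide satisfiability in time $\ell^{O(1)}\exp\bigl(O((\sqrt N\log N)^{2-\eta})\bigr)=2^{o(\ell)}$. This contradicts ETH. ∎

## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. Proc. IEEE Conf. Computational Complexity, 2014.

[2] B. Barak, P. K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. Proc. STOC, 2017.

[3] F. G. S. L. Brandão and A. W. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.

[4] R. Byers. A bisection method for measuring the distance of a stable matrix to the unstable matrices. SIAM J. Sci. Statist. Comput., 9: 875–881, 1988.

[5] J. Chen and A. Drucker. Short multi-prover quantum proofs for SAT without entangled measurements. arXiv:1011.0716.

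[6] I. Dinur. The PCP theorem by gap amplification. J. ACM, 54(3), 2007.

[7] M. Gnazzo, N. Guglielmi, F. Poloni, and S. Sicilia. Structured distance to singularity as a nonlinear system of equations. arXiv:2603.05419.

[8] M. Gnazzo, V. Noferini, L. Nyman, and F. Poloni. Riemann-Oracle: a general-purpose Riemannian optimizer to solve nearness problems in matrix theory. Found. Comput. Math., 2025.

[9] N. Guglielmi and C. Lubich. Transient dynamics under structured perturbations: bridging unstructured and structured pseudospectra. arXiv:2401.09601.

[10] N. Guglielmi, C. Lubich, and S. Sicilia. Rank-1 matrix differential equations for structured eigenvalue optimization. SIAM J. Numer. Anal., 61: 1737–1762, 2023.

[11] M. Gürbüzbalaban and M. L. Overton. Some regularity results for the pseudospectral abscissa and pseudospectral radius of a matrix. SIAM J. Optim., 22: 281–285, 2012.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? J. Comput. System Sci., 63: 512–530, 2001.

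[13] V. Katewa and F. Pasqualetti. On the real stability radius of sparse systems. arXiv:1810.10578.

[14] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. Proc. STOC, 2015.

[15] L. N. Trefethen and M. Embree. Spectra and Pseudospectra. Princeton University Press, 2005. (General background on pseudospectra.)

[16] A. Natarajan and T. Zhang. Quantum free games. arXiv:2302.04322.

[17] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program., 86: 463–473, 1999.

[18] V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313.

[19] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 18, 2013.

[20] E. M. Stein. Harmonic Analysis. Princeton University Press, 1993.

[21] L. N. Trefethen. Why structured eigenvalue perturbation analysis may be inappropriate for analyzing robustness. Note, Oxford University, 2007.

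[22] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. J. Mach. Learn. Res., 6: 995–1018, 2005.

[23] K. Usevich and I. Markovsky. Variable projection for affinely structured low-rank approximation in weighted 2-norms. J. Comput. Appl. Math., 272: 430–448, 2014.

[24] Y. Zhang, Y. Xia, and Y. Zhan. On real structured controllability/stabilizability/stability radius: complexity and unified rank-relaxation based methods. arXiv:2201.01112.
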